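# When Does the Trace of the Loss Path Kernel Certify Generalization?

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss path kernel (LPK) integrates inner products of per-example loss gradients along the training path. Its trace $n\tau$ is the main ingredient of a recently proposed generalization bound $\Gamma\lesssim\sqrt{\tau/n}$ for gradient flow on $n$ examples. We ask what $\tau$ certifies about a neural network. We answer up to logarithmic factors for ReLU and leaky ReLU networks of every depth $H\ge2$, with the square loss, normalized inputs and bounded initialization. For two-layer networks with slope $\alpha>0$ on negative inputs, a run that fits its data has test loss $\tilde O((1+\tau)/(\alpha^2n))$ at any width. This improves on the scaling of $\Gamma$ quadratically. In every other case that scaling fails. Without an output bias, the test loss can be constant while $\tau$ is polylogarithmic. With an output bias, the worst-case test loss is $\min\{\tau/\alpha^2,\tau^2\}/n$ at depth two and $\tau^H/n$ at greater depths. Every upper bound has a matching lower bound. We also show that the proposed bound is false for general smooth non-convex losses.

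## 1 Introduction

A generalization bound that can be computed during training is attractive because it needs no held-out data. Chen et al. [1] proposed one based on the loss path kernel $\mathsf K_T$ of [2]. Its leading term is

$$
\Gamma=2\sqrt{\big(L_S(w_0)-L_S(w_T)\big)\,\frac{\tau_T}{n}},\qquad
\tau_T=\frac1n\operatorname{Tr}\mathsf K_T=\frac1n\sum_{i=1}^n\int_0^T\|\nabla\ell(w_t,z_i)\|^2\,dt .
\tag{1}
$$

This is the Rademacher bound for a kernel machine, evaluated at a kernel that training itself produces. The quantity $\tau_T$ is also the total TracIn self-influence of the training set [3], in continuous time.

Theorem 5.2 of [1] adds to $\Gamma$ a remainder $O(\sqrt{T/n})$ in the non-convex case, and it assumes a globally Lipschitz and smooth loss. It therefore says nothing about ReLU networks, or about times $T\gtrsim n$. The experiments of [1], however, track $\Gamma$ alone, and include ResNets trained until they overfit. This raises a question:

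> *If a network fits its data with LPK trace $n\tau$, how large can its test loss be?*

The kernel analogy suggests that overfitting requires $\tau$ of order $n$. The answer turns out to depend on the activation, the depth and the output bias. Our contributions are as follows.

- We prove a bound in terms of $\tau_T$ that is independent of width and dimension, needs no smoothness, and depends on $T$ only through $\ln T$ (Theorem 5.1). It validates $\Gamma$ for two-layer leaky ReLU networks whose training loss drops by a constant. At interpolation it gives $\Gamma^2$.
- We prove a matching lower bound for every depth and slope (Theorem 5.3). Outside the two-layer leaky case, the weights can memorize the data while contributing only $\tilde O(1)$ to $\tau_T$. All that the trace certifies then comes from one parameter, the output bias.
- We give two case studies. A single ReLU neuron reaches training error $0$ and test error $1-o(1)$ while $\Gamma\to0$. A bounded, Lipschitz and smooth loss overfits in time $O(\ln n)$, which refutes the non-convex case of Theorem 5.2 of [1].

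## 2 Related Work

**Bounds from gradients along the trajectory.** Integrated squared gradient norms bound the generalization gap of Langevin dynamics, with constants that diverge as the noise vanishes [4]. For noiseless training, related quantities appear in stability analyses of smooth losses [5, 6]. The LPK bounds of [1, 2] are our starting point. We know of no earlier result that determines what the trace certifies for a class of nonlinear networks.

**Bounds through the parameter norm.** The work closest to our upper bound is that of Wang and Ma [7]. They bound the gap of a depth-$H$ network by $O((1+\mathsf{CL})^{H/2}/\sqrt n)$, where $\mathsf{CL}$ integrates a function of the training loss that behaves like $\sqrt{L_S}$ near zero. Liu et al. [8] bound the path length under a Łojasiewicz inequality. From both we take the plan of controlling the norm along the path and then applying a norm-based bound, in our case those of [9, 10]. Our estimate is in terms of $\tau_T$ and needs no Łojasiewicz inequality. It also halves the exponent for two-layer leaky networks, and we prove that it cannot be improved.

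**Training dynamics and overfitting.** We use the conservation laws for homogeneous networks from [11]. The non-vanishing slope of the leaky ReLU is exploited in [12]. Boursier et al. [13] analyze gradient flow on orthogonal inputs, and Kornowski et al. [14] show that biases affect the type of overfitting. Our smooth counterexample borrows two ideas from lower bounds in stochastic convex optimization [15, 16]: storing the sample in the iterate, and using a loss term that vanishes on the training set.

## 3 Notation and Preliminaries

Let $S=\{z_i=(x_i,y_i)\}_{i=1}^n$ be drawn i.i.d. from $\mu$. For $H\ge2$ and $\alpha\in[0,1)$, consider fully connected networks of arbitrary widths,

$$
f(w,x)=b+W_H\sigma(W_{H-1}\cdots\sigma(W_1x)),\qquad \sigma(s)=\max\{s,\alpha s\}.
$$

All weights are trained. The *output bias* $b$ is either trained or absent. The loss is $\ell(w,z)=\frac12(f(w,x)-y)^2$, and $L_S$ is its average over $S$. The test loss $L_\mu$ is its expectation under $\mu$ after the prediction is clipped to $[-1,1]$.

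**Assumption 3.1.** Almost surely $1\le\|x\|\le2$ and $|y|\le1$. The initialization satisfies $\|w_0\|\le R$.

First-layer biases are covered by taking $x=(1,x')$ with $\|x'\|\le1$. Unless stated otherwise, the symbols $\lesssim$ and $\asymp$ hide constants that depend only on $H$ and $R$. The notation $\tilde O$ also hides powers of $\ln n$.

### 3.1 Gradient Flow and the Loss Path Kernel

A *gradient flow* is a locally absolutely continuous curve with $\dot w_t=-\nabla L_S(w_t)$ almost everywhere. Gradients are computed by backpropagation, with any measurable choice of $\sigma'(0)\in[\alpha,1]$. An absolutely continuous function has zero derivative almost everywhere on its zero set. So the chain rule holds along the flow for every such choice, and

$$
\tfrac{d}{dt}L_S(w_t)=-\|\dot w_t\|^2\quad\text{a.e.}\tag{2}
$$

The LPK is $\mathsf K_T(z,z')=\int_0^T\langle\nabla\ell(w_t,z),\nabla\ell(w_t,z')\rangle\,dt$, and $\tau_T$ is defined in (1).

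### 3.2 Norm-Based Bounds

Let $\mathcal R_n$ denote Rademacher complexity, maximized over samples of $n$ inputs.

**Theorem 3.2** (Theorem 1 of [9]). *For $\|x\|\le2$, the bias-free networks with $\|W_l\|_F\le M_l$ for all $l$ have $\mathcal R_n\le2(\sqrt{2H\ln2}+1)\prod_lM_l/\sqrt n$.*

**Theorem 3.3** (Theorem 1 of [10], for the square loss). *Let $\mathcal H$ be a class of $[-1,1]$-valued functions, and put $E=\mathcal R_n(\mathcal H)^2\ln^3n+\ln(1/\delta)/n$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies $L_\mu(h)\le L_S(h)+C(\sqrt{L_S(h)E}+E)$, where $C$ is absolute.*

## 4 The Trace and the Length of the Trajectory

The trace controls the length of the path, weighted by any lower bound on the diagonal of the tangent kernel.

**Lemma 4.1.** *Let $\kappa\ge0$ be continuous, with $\kappa(t)\le\min_i\|\nabla f(w_t,x_i)\|^2$ almost everywhere. Then*

$$
\Big(\int_0^T\sqrt\kappa\,\|\dot w_t\|\,dt\Big)^2\le\Big(L_S(w_0)+\frac{\tau_T}2\Big)\ln\Big(1+\int_0^T\kappa\,dt\Big).
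$$

An output bias allows $\kappa=1$. A two-layer leaky network allows $\kappa=\alpha^2\|W_2\|^2$, which grows with the network. These two choices give the function $\Phi$ of Table 1.

**Table 1.** The function $\Phi(\tau)$. For $\tau\ge1$, the worst-case test loss at interpolation is $\min\{1,\Phi(\tau)/n\}$ up to logarithmic factors.

| | $H=2$, $\alpha>0$ | $H=2$, $\alpha=0$ | $H\ge3$ |
|---|---|---|---|
| With output bias | $\min\{\tau/\alpha^2,\tau^2\}$ | $\tau^2$ | $\tau^H$ |
| Without output bias | $\tau/\alpha^2$ | $\infty$ | $\infty$ |

**Lemma 4.2.** *Let $\Lambda_T=(1+\tau_T)\ln(e+T)$. Under Assumption 3.1, every gradient flow satisfies $b^2+\prod_l\|W_l\|_F^2\lesssim\Phi(\Lambda_T)$ at time $T$.*

## 5 Main Results

### 5.1 Upper Bound

**Theorem 5.1.** *Under Assumption 3.1, with probability at least $1-\delta$, every gradient flow satisfies for all $T\ge0$*

$$
L_\mu(w_T)-L_S(w_T)\lesssim\sqrt{L_S(w_T)\,E_T}+E_T,\qquad E_T=\frac{\Phi(\Lambda_T)\ln^3n+\ln(1/\delta)}{n}.
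$$

If the training loss drops by a constant, then $\Gamma\asymp\sqrt{\tau_T/n}$. Since also $L_\mu\le2$, we obtain the following.

**Corollary 5.2.** *Let $H=2$ and $\alpha>0$, and suppose $L_S(w_0)-L_S(w_T)\gtrsim1$. Up to logarithmic factors in $n$, $T$ and $1/\delta$,*

$$
L_\mu(w_T)-L_S(w_T)\lesssim\frac{\Gamma+n^{-1/2}}{\alpha},
\qquad\text{and}\qquad
L_\mu(w_T)\lesssim\frac{\Gamma^2+n^{-1}}{\alpha^2}\ \text{ if }L_S(w_T)\le\frac1n .
$$

Both layers may move arbitrarily far, so the corollary covers feature learning.

### 5.2 Matching Lower Bound

**Theorem 5.3.** *Fix an entry of Table 1. Let $n$ be large and $\ln^2n\le N\le n$. There are widths, a distribution and an initialization, satisfying Assumption 3.1 with $R^2=H+3$, for which the following holds with probability at least $1-1/n$. The gradient flow is unique, and for all $T\ge n^{14}$,*

$$
L_S(w_T)\le\frac1n,\qquad L_\mu(w_T)\gtrsim\frac Nn,\qquad
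\begin{cases}\Phi(\tau_T)=\tilde O(N)&\text{if the entry is finite},\\ \tau_T=\tilde O(1)&\text{if the entry is }\infty.\end{cases}
$$

*For $H=2$ the constants are absolute, and $\alpha\in\{0\}\cup[1/n,1)$ may depend on $n$. For $H\ge3$, $\alpha$ is fixed and the constants may depend on it.*

The constructions exploit the square in (1). If an example is memorized slowly, the integral of its gradient is unchanged, while the integral of the squared gradient becomes small. The slow motion has to be driven by other examples, whose residuals stay comparatively large. Those examples are cheap if $\|\nabla f\|$ is small on them.

A two-layer leaky network of large norm has no such inputs. A ReLU network has them wherever its large neurons are inactive. A deeper leaky network has them wherever two large neurons cancel.

**Remark 5.4.** Corollary 5.2 needs its hypothesis on the drop in loss. In the two-layer leaky instance of Appendix C.3 with $N=n$, the initial loss is so small that $\Gamma\to0$, yet $L_\mu\gtrsim1$. This is why Theorem 5.1 is stated in terms of $\tau_T$.

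## 6 Case Study

### 6.1 A Single Neuron with Noisy Labels

Let $Y\in[n^{-1/2},1]$ and $q\in[24\ln n/n,\,1/4]$. Draw $x$ uniformly from the standard basis of $\mathbb R^{n^3}$. Independently, let $y=-Y$ with probability $q$ and $y=Y$ otherwise. Train $f=b+a\sigma(u\cdot x)$ from $b=0$, $a=2$ and $u=n^{-2}\mathbf 1$.

**Proposition 6.1.** *There is an absolute constant $C_0$ such that the following holds for large $n$, with probability at least $1-1/n$. The flow is unique, and:*

*(a) For all $T$, $L_S(w_T)\lesssim Y\sqrt n\ln n/T$ and $\tau_T\lesssim qnY^2+Y\sqrt n\ln n$.*

*(b) If $q\ge C_0\alpha^2$ and $T\ge C_0\sqrt n\ln n/(qY)$, then all training labels are fitted to within $Y/8$, and $f(w_T,x)\le-Y/2$ on every unseen input.*

The neuron switches off on the flipped examples, and these pull the bias down. The clean examples compensate, each through its own coordinate of $u$.

For instance, take $\alpha=0$, $Y=1$, $q=n^{-1/4}$ and $T=n^{4/5}$. The training error is $0$ and the test error is $1-o(1)$, while $\Gamma+\sqrt{T/n}=O(n^{-1/10})$.

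### 6.2 General Smooth Losses

Theorem 5.2 of [1] asserts that the gap is at most $\Gamma+O(\sqrt{T/n})+3\sqrt{\ln(4n/\delta)/(2n)}$ for every bounded, Lipschitz and smooth loss. Without restrictions on the model, this is false.

**Proposition 6.2.** *For every $n\ge2$ there are a distribution, an initialization and a $1$-Lipschitz, $1$-smooth loss with values in $[0,1]$ with the following property. At a time $T=O(\ln n)$, gradient flow has generalization gap $\Omega(1)$ on every sample.*

Here $\Gamma\le2\sqrt{T/n}$, so the asserted bound tends to zero. The error lies in the proof of Lemma 5.1 of [1], which applies Hoeffding's inequality for one fixed kernel under a supremum over kernels.

## 7 Conclusion and Future Work

Among the networks considered, the LPK trace behaves like a kernel complexity exactly for two-layer leaky ReLU networks. Elsewhere its worst-case guarantee is that of the output bias alone. We leave open the corresponding classification for the logistic loss, for random initialization, and for networks with biases in every layer. It would also be useful to know whether the factor $\ln T$ is necessary.

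# Appendices

## Limitations

Sharpness is claimed only for runs with small training loss, and only up to logarithmic factors. The lower bounds are worst-case. Those of Appendix C use very small labels, a designed initialization and a long polynomial training time. They do not rule out the correlation between $\Gamma$ and the gap that [1] observes on real data.

## A Proofs for the Upper Bound

**Proof of Lemma 4.1.** Let $K(t)=\int_0^t\kappa$. By the Cauchy–Schwarz inequality, the left side is at most

$$
\int_0^T\frac{\kappa}{1+K}\,dt\cdot\int_0^T(1+K)\|\dot w_t\|^2dt .
$$

The first factor is $\ln(1+K(T))$. By (2) and integration by parts, the second is at most $L_S(w_0)+\int_0^T\kappa L_S\,dt$. Finally, $\|\nabla\ell(w,z_i)\|^2=2\ell(w,z_i)\|\nabla f(w,x_i)\|^2$ gives $\int_0^T\kappa L_S\,dt\le\tau_T/2$. ∎

**Proof of Lemma 4.2.** We have $L_S(w_0)\lesssim1$, so (2) gives $\|w_t\|^2\lesssim1+t$.

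With an output bias, take $\kappa=1$ in Lemma 4.1. Then $\|w_T\|^2\lesssim\Lambda_T$. Hence $b^2\lesssim\Lambda_T\le\Phi(\Lambda_T)$ and $\prod_l\|W_l\|_F^2\lesssim\Lambda_T^H$.

Now let $H=2$ and $\alpha>0$, with or without an output bias. Since $\sigma'\ge\alpha$ and $\|x_i\|\ge1$, we have $\|\nabla_{W_1}f(w,x_i)\|_F^2\ge\alpha^2\|W_2\|^2$. Lemma 4.1 with $\kappa=\alpha^2\|W_2\|^2\lesssim1+t$ gives

$$
\|W_2(T)\|^2\le R^2+2\int_0^T\|W_2\|\,\|\dot w_t\|\,dt\lesssim\sqrt{\Lambda_T}/\alpha .
$$

Because $s\sigma'(s)=\sigma(s)$, the quantities $\|W_1\|_F^2$ and $\|W_2\|^2$ have the same time derivative. Thus $\|W_1\|_F^2\|W_2\|^2\lesssim\Lambda_T/\alpha^2$. ∎

**Proof of Theorem 5.1.** Let $\mathcal H_B$ be the class of clipped networks with $b^2+\prod_l\|W_l\|_F^2\le B^2$. By homogeneity we may rescale the layers so that each has norm at most $B^{1/H}$. Theorem 3.2 and the contraction inequality then give $\mathcal R_n(\mathcal H_B)\lesssim B/\sqrt n$.

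Apply Theorem 3.3 to each power of two $B\in[1,2\sqrt n]$, and take a union bound. The extra $\ln\ln n$ is absorbed by $B^2\ln^3n$. For larger $B$ the bound is trivial, since $L_\mu\le2$. Clipping does not increase the training loss, and Lemma 4.2 places the network at time $T$ in some $\mathcal H_B$ with $B^2\lesssim\Phi(\Lambda_T)$. ∎

## B Proofs for the Single Neuron

In Appendices B and C we use the time $s=t/n$ and put $F=nL_S$. Then

$$
\dot w=-\nabla F,\qquad \tau=\int\sum_i\|\nabla\ell(w,z_i)\|^2ds,\qquad\int L_S\,dt=\int F\,ds .
$$

**Proof of Proposition 6.1.** Let $\nu=n^{-2}$, and let $n_\pm$ count the labels $\pm Y$. With probability at least $1-1/n$, the inputs are distinct and $n_-\in[qn/2,3qn/2]$. The coordinates of $u$ belonging to the two groups have common values $u_\pm$; uniqueness is checked in Step 1. Put

$$
\omega=-\sigma(u_-),\quad\theta=\sigma'(u_-),\quad r_+=Y-b-au_+,\quad r_-=Y+b-a\omega .
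$$

**Step 1: the residuals stay positive.** While $r_\pm>0$, the flow is

$$
\dot b=n_+r_+-n_-r_-,\quad\dot u_+=ar_+,\quad\dot u_-=-a\theta r_-,\quad\dot a=n_+r_+u_++n_-r_-\omega .
$$

So $u_+$ and $\omega$ are nondecreasing, from $\nu$ and $-\nu$ respectively, and

$$
a^2=4-n\nu^2+n_+u_+^2+n_-u_-^2\ge3+n_+u_+^2 .
$$

Since $r_++r_-=2Y-a(u_++\omega)$, we get $r_\pm\le2Y$ and $a(u_++\omega)\le2Y$. It follows that $u_+,|\omega|\le2Y/a+\nu\le2$ and $-1\le u_+\omega\le1/3$. The residuals obey

$$
\begin{aligned}
\dot r_+&=-(n_++n_+u_+^2+a^2)\,r_++n_-(1-u_+\omega)\,r_-,\\
\dot r_-&=-(n_-+n_-\omega^2+a^2\theta^2)\,r_-+n_+(1-u_+\omega)\,r_+ .
\end{aligned}
$$

The cross terms are positive, so neither residual reaches zero. The first equation also gives

$$
r_+\le Ye^{-n_+s}+4Yn_-/n_+ .\tag{3}
$$

The flow is smooth until $u_-$ reaches $0$. From then on, positivity of the residuals forces each of these coordinates to be nonincreasing and to move with slope $\alpha$ almost everywhere. For $\alpha=0$ it stays at $0$. Hence the flow is unique.

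**Step 2: the training loss.** We have

$$
\int n_+r_+\,ds=\int\frac{n_+\,du_+}{a}\le\int_0^2\frac{n_+\,du}{\sqrt{3+n_+u^2}}\lesssim\sqrt n\ln n .
$$

Moreover, $\int n_-r_-\,ds=\int n_+r_+\,ds-b$ and $-Y-a\nu\le b\le Y$. Integrating $\dot a\le2(n_+r_++n_-r_-)$ gives $a\lesssim\sqrt n\ln n$, so $a\nu\le Y/8$. Consequently $|b|\le2Y$ and $au_+,a|\omega|\le3Y$. Both $F$ and $a\dot a$ are at most $3Y(n_+r_++n_-r_-)$, so

$$
\int F\,ds+\sup_s a^2\lesssim Y\sqrt n\ln n .\tag{4}
$$

Since $L_S$ is nonincreasing, this proves the first claim of (a).

**Step 3: the trace.** Let $\bar a^2=4+n_+u_+^2+n_-\min\{u_-,0\}^2$. Then $\bar a$ is nondecreasing and $a\le\bar a\le2a$. The parameters $b$ and $a$ contribute at most $10\int F\,ds$ to $\tau$. By (3), the vector $u$ contributes

$$
\int(n_+r_+^2a^2+n_-r_-^2a^2\theta^2)\,ds\le2Y^2\sup a^2+4Yn_-\int a\,du_++2Yn_-\int a\,d\omega .
$$

The last two integrals are at most $\bar au_+\lesssim Y$ and $\bar a(\omega+\nu)\lesssim Y$. Together with (4), this proves (a).

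**Step 4: the bias.** Almost everywhere, $\frac d{ds}\max\{\omega,0\}\le\alpha^2\bar ar_-$. Integration by parts gives

$$
n_-\int\bar ar_-\,ds=\int\bar a\,(n_+r_+-\dot b)\,ds\le2nu_++4Y\bar a .
$$

By (4), $a\omega\lesssim\alpha^2(nY+Y\bar a^2)/n_-\lesssim\alpha^2Y/q$. For $C_0$ large, the hypotheses of (b) therefore give $a\omega\le Y/8$. By (a) and $n_\pm r_\pm^2\le2nL_S$, they also give $r_\pm\le Y/8$. Hence $b=r_-+a\omega-Y\le-3Y/4$, and the output on an unseen input is $b+a\nu\le-Y/2$. ∎

**Proof of Theorem 5.3 for $H=2$ with an output bias.** Take $Y^2=N/n$ and $q=\min\{1/4,\,C_0\alpha^2+24\ln n/n\}$. Part (a) gives $L_S\le1/n$ and $\tau_T\lesssim\alpha^2N+\sqrt N\ln n$. Thus $\min\{\tau_T/\alpha^2,\tau_T^2\}\lesssim N\ln^2n$.

If $q<1/4$, part (b) gives $L_\mu\gtrsim Y^2$. If $q=1/4$, every predictor has test loss at least $3Y^2/8$. ∎

## C Proofs for the Remaining Lower Bounds

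### C.1 A Ladder of Scales

A deep network of small norm learns slowly, and waiting for it would inflate the contribution of the output bias. We therefore present it with tasks of geometrically increasing difficulty, so that one of them always matches its current norm.

Put $k=\lceil100\ln n\rceil$ and $m_j=2^jk$, and let $J$ be the largest index with $m_J\le N$. For large $n$ we have $5\le J\le\log_2n$. Set $\varepsilon=n^{-2}$ and $\zeta=n^{-4}$. Let $e$, $g_j$ and $h_{ji}$ be orthonormal vectors, for $j\le J$ and $i\le m_j$.

Both constructions use the inputs

$$
U_{ji}=e+g_j+h_{ji},
$$

each with probability $1/(4n)$. Their total probability is at most $1/2$. There are $O(J)$ other inputs, each with probability at least $k/n$. Labels are deterministic.

With probability at least $1-1/n$, the following two events hold, and we condition on them.

- For every $j$, between $m_j/10$ and $m_j/2$ of the inputs $U_{ji}$ are seen in the sample.
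- The count of every other input is within a factor $2$ of its mean.

The second event follows from the Chernoff bound. For the first, the expected fraction seen lies in $[0.22,0.25]$, and Hoeffding's inequality applies because occupancy indicators are negatively associated [17]. In particular, the unseen inputs $U_{Ji}$ have total probability at least $N/(16n)$.

For a distinct training input $x$, let $n_x$ be its count, let $r_x=f(w,x)-y$, and let $\rho_x=n_xr_x$. Sums over $x$, or over $i$ in $U_{ji}$, run over seen inputs. Then

$$
F=\sum_x\frac{\rho_x^2}{2n_x},\qquad\nabla F=\sum_x\rho_x\nabla f(w,x),\qquad\tau=\int\sum_x\frac{\rho_x^2}{n_x}\|\nabla f(w,x)\|^2ds .
$$

An output bias contributes $2\int F\,ds$ to $\tau$. We write $\tau^W$ for the contribution of the weights.

Each construction has $F(0)=\tilde O(\gamma^2)$ for some $\gamma\in[n^{-6},1]$. Since $F$ decreases, all residuals are $\tilde O(\gamma)$ at all times. Those of inputs with probability $\Omega(1/J)$ are $o(\gamma)$.

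Each construction also has an effective linear predictor $v$, with $v\cdot g_j+v\cdot h_{ji}=o(1)$ for seen $U_{ji}$ and $v\cdot h_{ji}=0$ for unseen $U_{ji}$. If $\|v\|^2\le m_j/1000$, then some seen $i$ has $|v\cdot h_{ji}|\le1/10$. Therefore

$$
\|v\|^2\le m_j/1000\quad\Longrightarrow\quad|v\cdot g_j|\le1/9 .\tag{5}
$$

**Lemma C.1.** *Let $a=a(s)\ge1$ satisfy $a^H\asymp1+\|v\|$, and put*

$$
Q_j=\Big(1+\frac{\sqrt{m_j}}{a^{H-1}}\Big)\frac{\|\nabla F\|}{\gamma}.
$$

*Suppose that $F(0)=\tilde O(\gamma^2)$ and that, at all times,*

*(i) $\sum_x|\rho_x|=\tilde O(Q_J)$;*

*(ii) $Q_j\gtrsim\gamma$ whenever $\|v\|^2\le m_j/1000$.*

*Then $\int_0^\infty F\,ds=\tilde O(N^{1/H})$, and $F=o(\gamma^2)$ at all original times $T\ge n^{14}$.*

**Proof.** We claim that

$$
F\le\tilde O(N^{1/H}/\gamma^2)\,\|\nabla F\|^2 .\tag{6}
$$

Suppose first that $\|v\|^2>m_J/1000$. Then $a^{2H}\gtrsim N$, so $m_J/a^{2H-2}\lesssim N^{1/H}$. Now (6) follows from (i) and $F\le(\sum_x|\rho_x|)^2$.

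Otherwise, let $j$ be the least index with $\|v\|^2\le m_j/1000$. Then $m_j=\tilde O(a^{2H})$ and $a^{2H}\lesssim N$. By (ii),

$$
F\le F(0)=\tilde O(Q_j^2)=\tilde O(a^2/\gamma^2)\|\nabla F\|^2,
$$

which again gives (6).

Since $\dot F=-\|\nabla F\|^2$, the function $F$ decays exponentially at rate $\gamma^2/\tilde O(N^{1/H})$. Both conclusions follow, the second because $s\ge n^{13}$ and $\gamma^2\ge n^{-12}$. ∎

### C.2 ReLU Networks

Let $\alpha=0$ and $H\ge2$, with or without an output bias. In the latter case, read $b=0$ throughout. Take hidden widths $(J+1,1,\dots,1)$. Denote the first-layer rows by $u_0,\dots,u_J$, the second-layer weights by $c_0,\dots,c_J$, and the later scalar weights by $a_3,\dots,a_H$. Put $P=\prod_{l\ge3}a_l$. While all $c_j$ and $a_l$ are positive,

$$
f=b+\sigma(v\cdot x)+\sum_{j=1}^J\sigma(\beta_j\cdot x),\qquad v=\lambda u_0,\quad\lambda=Pc_0,\quad\beta_j=Pc_ju_j .
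$$

Let $p_1,\dots,p_J$ be vectors of norm $1/4$, orthogonal to each other and to the earlier vectors. Initialize

$$
b=0,\qquad c_0=a_l=1,\qquad v=4\varepsilon e-16\varepsilon\sum_jp_j,\qquad\beta_j=-2\varepsilon e+16\varepsilon p_j,\qquad c_j=\|u_j\|\ \ (j\ge1).
$$

The distribution is as follows.

| Input | Label | Probability | Active first-layer neurons |
|---|---|---|---|
| $C=e$ | $4\varepsilon$ | remainder, $\ge1/8$ | $0$ |
| $Z=e+p_1+\dots+p_5$ | $0$ | $1/8$ | none |
| $U_{ji}$ | $4\varepsilon$ | $1/(4n)$ | $0$ |
| $B_j=e+p_j+\zeta g_j$ | $3\varepsilon$ | $1/(16J)$ | $0$ |
| $X_j=e+3p_j$ | $2\varepsilon$ | $1/(16J)$ | $0$ and $j$ |
| $D_j=e+5p_j$ | $3\varepsilon+\zeta$ | $k/n$ | $j$ |
| $D_j'=e+6p_j$ | $4\varepsilon+\zeta$ | $k/n$ | $j$ |

Initially, every $v\cdot x$ and $\beta_j\cdot x$ has absolute value at least $\varepsilon$. Only $D_j$ and $D_j'$ have nonzero residuals, so $F(0)=\tilde O(\gamma^2)$ with $\gamma=\zeta$.

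**Step 1: the activation pattern persists.** Consider the maximal time interval on which these signs persist and all $c_j,a_l$ are positive. On it $F$ is locally a polynomial, because $f(w,Z)=b$ in a neighborhood of the trajectory. So the flow is unique there.

The vector $\beta_j$ stays in $\operatorname{span}(e,p_j)$. The residuals at $Z$, $D_j$ and $D_j'$ show that $b=o(\zeta)$ and $\beta_j=\beta_j(0)+\tilde O(\zeta)$. Those at $C$ and $X_j$ then show that $v\cdot e$ and $v\cdot p_j$ move by $\tilde O(\zeta)$. The same holds for $v\cdot B_j$ and for $v\cdot U_{ji}$ with $U_{ji}$ seen, by their own residuals.

Eliminating variables with $X_j=3D_j-2D_j'$ gives the identities

$$
\begin{aligned}
3\zeta\,v\cdot g_j&=\zeta+3r_{D_j}-2r_{D_j'}+(3r_{B_j}-2r_C-r_{X_j}-r_Z),\\
v\cdot g_j+v\cdot h_{ji}&=r_{U_{ji}}-r_C .
\end{aligned}\tag{7}
$$

The term in parentheses is $o(\zeta)$. In particular, $v\cdot g_j=\tilde O(1)$ and $\|v\|=\tilde O(\sqrt N)$.

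By homogeneity, $c_j^2-\|u_j\|^2$ and $a_l^2-\sum_jc_j^2$ are conserved. Put $a=(1+\|u_0\|^2)^{1/2}$. Then

$$
c_0^2=a^2-o(1),\qquad a_l^2=\sum_{j\ge0}c_j^2-o(1),\qquad Pc_j^2=\|\beta_j\|\asymp\varepsilon\quad(j\ge1).
$$

Hence $P\gtrsim1$ and $\sum_{j\ge1}c_j^2=o(1)$. It follows that $a_l\asymp a$, $\lambda\asymp a^{H-1}$ and $a^H\asymp1+\|v\|$. The trajectory thus stays in a compact subset of the open region that defines the interval, so the interval is $[0,\infty)$.

**Step 2: the hypotheses of Lemma C.1.** Let $\varphi_j=\sum\rho_xx$, summed over the inputs on which neuron $j$ is active. Then $\nabla_{u_j}F=Pc_j\varphi_j$. Therefore $\|\varphi_0\|\le\|\nabla F\|/\lambda$, and $\|\varphi_j\|\lesssim\|\nabla F\|/\sqrt\varepsilon$ for $j\ge1$.

Reading off the components of $\varphi_0$ along $h_{ji}$, $g_j$, $p_j$ and $e$, in this order, gives

$$
\sum_{j,i}\rho_{U_{ji}}^2\le\|\varphi_0\|^2,\qquad|\rho_{B_j}|+|\rho_{X_j}|\lesssim\frac{\sqrt{m_j}}{\zeta}\|\varphi_0\|,\qquad|\rho_C|\lesssim\frac{\sqrt N}{\zeta}\|\varphi_0\| .\tag{8}
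$$

Since $D_j$ and $D_j'$ are linearly independent, with absolute constants,

$$
|\rho_{D_j}|+|\rho_{D_j'}|\lesssim\|\varphi_j\|+|\rho_{X_j}|\lesssim Q_j .
$$

With an output bias, $|\sum_x\rho_x|\le\|\nabla F\|$ controls $\rho_Z$. Without one, $\rho_Z=0$. This proves (i).

If $\|v\|^2\le m_j/1000$, then (5) and (7) give $|3r_{D_j}-2r_{D_j'}|\ge\zeta/2$. Hence $Q_j\gtrsim\zeta$, which is (ii).

**Step 3: the trace.** On training inputs, $\partial f/\partial a_l=(f-b)/a_l=O(\varepsilon)$. An active neuron $j$ contributes $O(P^2c_j^2)$ to $\|\nabla f\|^2$ through $u_j$ and $c_j$. So the squared gradient with respect to the weights is $O(\lambda^2)$ where neuron $0$ is active, and $O(P\varepsilon)$ elsewhere.

The inputs $B_j$, $X_j$ and $C$ have counts $\Omega(n/J)$. By (8),

$$
\tau^W\le\tilde O\Big(1+\frac{N}{\zeta^2n}\Big)\int\lambda^2\|\varphi_0\|^2ds+O(\varepsilon\sup P)\int F\,ds=\tilde O(1).
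$$

Here we used $\int\lambda^2\|\varphi_0\|^2ds\le F(0)=\tilde O(\zeta^2)$, and that $\sup P$ and $\int F\,ds$ are both $\tilde O(\sqrt n)$. Thus $\tau=\tilde O(1)$ without an output bias, and $\tau=\tilde O(N^{1/H})$ with one.

**Step 4: the test loss.** For $T\ge n^{14}$ all residuals are $o(\zeta)$, so $v\cdot g_J=1/3+o(1)$ by (7). On each unseen $U_{Ji}$, the output is $1/3+o(1)$ and the label is $o(1)$. Hence $L_\mu\gtrsim N/n$. ∎

### C.3 Leaky ReLU Networks

Let $0<\alpha<1$. Two cases remain: $H\ge3$, with or without an output bias, and $H=2$ without one. In both, the first layer is a single row $u$, and the network has the form

$$
f=\begin{cases}b+v\cdot x,&v\cdot x>0,\\ b+\varrho\,v\cdot x,&v\cdot x<0,\end{cases}\qquad v=\lambda u .
$$

For $H=2$, take $f=a_1\sigma(u\cdot x)$ with $a_1(0)=1$. Then $\lambda=a_1$ and $\varrho=\alpha$. Put $\eta=\alpha$.

For $H\ge3$, take hidden widths $(1,\dots,1,2)$. Let $W_2,\dots,W_{H-2}$ be positive scalars with product $P$, and let $W_{H-1}=(a_1,-a_2)^\top$ and $W_H=(a_1,a_2)$ with $a_1,a_2>0$. The conservation law at each of the two last hidden neurons preserves this form. Then

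$$
\lambda=P(a_1^2-\alpha a_2^2),\qquad\varrho=\alpha^{H-2}\,\frac{\alpha a_1^2-a_2^2}{a_1^2-\alpha a_2^2}.
$$

Put $\eta=\varepsilon$. Initialize $a_1$ and the scalar layers at $1$, and choose $a_2^2\in(0,\alpha)$ so that $\varrho=\eta$.

In both cases, start from $b=0$ and $v=-\varepsilon e$, and put $\gamma=\eta\zeta$. The distribution is as follows.

| Input | Label | Probability |
|---|---|---|
| $C=e$ | $-\eta\varepsilon$ | remainder, $\ge1/8$ |
| $U_{ji}$ | $-\eta\varepsilon$ | $1/(4n)$ |
| $D_j=e+\zeta g_j$ | $-\eta\varepsilon+\gamma$ | $k/n$ |
| $A_1=-e$ and $A_2=-2e$ (only if $H\ge3$) | $\varepsilon$ and $2\varepsilon$ | $1/8$ each |

Only the $D_j$ have nonzero initial residuals, so $F(0)=\tilde O(\gamma^2)$. Call $A_1,A_2$ the *positive* inputs and the others *negative*, after the sign of $v\cdot x$.

**Step 1: the activation pattern persists.** Consider the maximal interval on which the signs of $v\cdot x$ persist and $\lambda$, the $a_i$ and the scalar layers are positive. The flow is smooth, hence unique, on this interval.

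If $H=2$, the residual at $C$ gives $v\cdot e=-\varepsilon+\tilde O(\zeta)$. If $H\ge3$, the residuals at $A_1$ and $A_2$ give $b=\tilde O(\gamma)$ and $v\cdot e=-\varepsilon+\tilde O(\gamma)$. The residual at $C$ then gives $\varrho=\eta(1+\tilde O(\zeta/\varepsilon))$.

In both cases, subtracting the output at $C$ yields

$$
\varrho\zeta\,v\cdot g_j=\gamma+r_{D_j}-r_C,\qquad\varrho\,(v\cdot g_j+v\cdot h_{ji})=r_{U_{ji}}-r_C .\tag{9}
$$

So $v\cdot x=v\cdot e+\tilde O(\zeta)$ on all negative training inputs, and $\|v\|=\tilde O(\sqrt N)$.

Put $a=(1+\|u\|^2)^{1/2}$. Differences of squared layer norms are conserved, so every layer after the first has norm $\asymp a$. For $H\ge3$, the estimate $\varrho=o(1)$ forces $a_2^2/a_1^2=\alpha+o(1)$. Hence $a_i\asymp a$, $\lambda\asymp a^{H-1}$ and $a^H\asymp1+\|v\|$. As in C.2, the interval is $[0,\infty)$.

**Step 2: the hypotheses of Lemma C.1.** The components of $\nabla_uF$ along $h_{ji}$ and $g_j$ are $\lambda\varrho\rho_{U_{ji}}$ and $\lambda\varrho(\sum_i\rho_{U_{ji}}+\zeta\rho_{D_j})$. Hence

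$$
\sum_i|\rho_{U_{ji}}|+|\rho_{D_j}|\lesssim\frac{\sqrt{m_j}\,\|\nabla F\|}{\lambda\gamma}\lesssim Q_j .\tag{10}
$$

If $\|v\|^2\le m_j/1000$, then (5), (9) and $r_C=o(\gamma)$ give $|r_{D_j}|\ge\gamma/2$. This proves (ii).

Let $\Sigma$ be the sum over $j$ of the left side of (10). Let $\rho_-$ be the sum of $\rho_x$ over the negative inputs, so that $|\rho_C|\le|\rho_-|+\Sigma$.

For $H=2$, the component of $\nabla_uF$ along $e$ is $\lambda\alpha\rho_-$. Thus

$$
\sum_x|\rho_x|\lesssim\sqrt N\,\|\nabla F\|/(\lambda\gamma),\tag{11}
$$

which gives (i).

For $H\ge3$, let $G_+$ and $G_-$ be the sums of $\rho_x\,v\cdot x$ over the positive and the negative inputs. The two entries of $\nabla_{W_H}F$ are

$$
\frac{a_1P}{\lambda}\big(G_++\alpha^{H-1}G_-\big)\qquad\text{and}\qquad-\frac{a_2P}{\lambda}\big(\alpha G_++\alpha^{H-2}G_-\big).
$$

The prefactors are $\asymp1/a$, and the determinant $\alpha^{H-2}-\alpha^H$ is nonzero. So $|G_\pm|\lesssim a\|\nabla F\|$. By Step 1,

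$$
G_+=-(v\cdot e)(\rho_{A_1}+2\rho_{A_2}),\qquad G_-=(v\cdot e)\rho_-+\tilde O(\zeta)\,\Sigma .
$$

With an output bias, $|\rho_{A_1}+\rho_{A_2}+\rho_-|\le\|\nabla F\|$. Without one, $r_{A_2}=2r_{A_1}$, so $\rho_{A_1}$ and $\rho_{A_2}$ have the same sign. In either case,

$$
|\rho_{A_1}|+|\rho_{A_2}|+|\rho_-|=\tilde O\big((a\|\nabla F\|+\zeta\Sigma)/\varepsilon\big).\tag{12}
$$

Since $a/\varepsilon\le1/\gamma$ and $\zeta\le\varepsilon$, (10) and (12) give (i).

**Step 3: the trace.** For $H=2$, we have $\|\nabla f\|\lesssim\alpha\lambda$ on all training inputs. By (11),

$$
\tau\lesssim\int\alpha^2\lambda^2\Big(\sum_x|\rho_x|\Big)^2ds\lesssim\frac{\alpha^2N}{\gamma^2}F(0)=\tilde O(\alpha^2N).
$$

Now let $H\ge3$. On a negative training input, $\|\nabla_uf\|\lesssim\lambda\eta$, and the derivative with respect to a scalar layer is $O(\eta\varepsilon)$. The input to layer $H-1$ has size at most $P|v\cdot x|/\lambda\lesssim\varepsilon/a^2$, so the derivatives with respect to the last two layers are $O(\varepsilon)$. Since $\lambda^2=\tilde O(n)$, the negative inputs contribute $\tilde O(n\varepsilon^2)\int F\,ds=o(1)$ to $\tau^W$.

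On $A_1$ and $A_2$, the squared gradient with respect to the weights is $O(\lambda^2)=\tilde O(n)$, and the counts are $\Omega(n)$. We have $a^2=\tilde O(n)$ and $\Sigma^2\le2nF$. By (12), these two inputs contribute

$$
\tilde O\Big(\int(\rho_{A_1}^2+\rho_{A_2}^2)\,ds\Big)=\tilde O\Big(\frac{nF(0)+\zeta^2n\int F\,ds}{\varepsilon^2}\Big)=o(1).
$$

So $\tau=o(1)$ without an output bias, and $\tau=\tilde O(N^{1/H})$ with one.

**Step 4: the test loss.** For $T\ge n^{14}$, (9) gives $v\cdot g_J=1+o(1)$. An unseen $U_{Ji}$ then has $v\cdot U_{Ji}=1+o(1)>0$. Its output is $1+o(1)$ and its label is $o(1)$, so $L_\mu\gtrsim N/n$.

All the instances have inputs of norm in $[1,2]$, labels in $[-1,1]$ and $\|w_0\|^2\le H+3$. This completes the proof of Theorem 5.3. ∎

## D Proof for General Smooth Losses

**Proof of Proposition 6.2.** Let $z$ be uniform on $\{1,\dots,2n\}$, and let $e_0,\dots,e_{2n}$ be the standard basis of $\mathbb R^{2n+1}$. Let $\mathcal P$ be the set of vectors $p_S=\frac1n\sum_ie_{z_i}$ over all samples $S$. Distinct elements of $\mathcal P$ are at distance at least $\sqrt2/n$.

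Fix a smooth nonincreasing $\psi$ with $\psi=1$ on $(-\infty,1/2]$ and $\psi=0$ on $[1,\infty)$. For $w=(u,v)\in\mathbb R^{2n+1}\times\mathbb R^{\mathcal P}$, put

$$
\tilde\ell(w,z)=\tfrac12\|u-e_z\|^2+\tfrac14(1-\|v\|^2)^2+\sum_{p:\,p_z=0}v_p^2-\frac1{n^2}\sum_pv_p\,\psi(16n^2\|u-p\|^2).
$$

The bumps in the last sum have disjoint supports. On $\|w\|\le5$, the function $\tilde\ell$ and its first two derivatives are therefore bounded by absolute constants. For suitable absolute constants $c,C>0$, the loss

$$
\ell=c\big(C+\psi(\|w\|^2/18)\,\tilde\ell\big)
$$

is $[0,1]$-valued, $1$-Lipschitz and $1$-smooth. On $\|w\|\le3$, its flow is that of $\tilde\ell$, slowed by the factor $c$.

Start the flow of $\tilde\ell$ at $(e_0,0)$. The segment $u=p_S+\theta(e_0-p_S)$, $0\le\theta\le1$, meets no bump other than that of $p_S$. Indeed, $\|u-p\|\le1/(4n)$ forces $\theta\le1/(4n)$, and then $\|p-p_S\|<\sqrt2/n$.

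The third term of $\tilde\ell$ does not involve $v_{p_S}$ on any training example. So $u$ stays on the segment, and the only nonzero coordinate of $v$ is $\xi=v_{p_S}$. The dynamics are

$$
\dot\theta=-(1-32\xi\psi')\,\theta\le-\theta,\qquad\dot\xi=\xi(1-\xi^2)+n^{-2}\psi,
$$

where $\psi$ and $\psi'$ are evaluated at $16n^2\|u-p_S\|^2$. In particular, $0\le\xi\le2$ and $\|w\|\le3$.

After time $\ln(8n)$ we have $\psi=1$. From then on, $\dot\xi\ge\frac34\xi+n^{-2}$ whenever $\xi\le1/2$. So $\xi\ge1/2$ after time $O(\ln n)$.

The first term of $\tilde\ell$ contributes $(1-\theta)(\|p_S\|^2-\frac1{2n})\ge0$ to the gap. The second and fourth terms do not depend on $z$. The third contributes $\xi^2\Pr(z\notin S)\ge1/8$. Hence the gap of $\ell$ is at least $c/8$. ∎
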